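\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\nd}{\mathrm{t}}
\newcommand{\Rh}{\widehat{\mathcal{R}}}
\newcommand{\CS}{\widehat{\mathcal{CS}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Covariance-Driven Regression Trees:\\ An Elementary Proof of the Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance-driven regression tree (CovRT) of Zhang and Ma satisfies the same oracle inequality over additive models as CART. The existing proofs rely on a uniform relative deviation inequality, covering number bounds and a separate treatment of large responses. In this paper, we give a short proof that uses none of these and cites no result from empirical process theory. A linear recursion controls the training error. An inequality for two data points, applied to random swaps between the training sample and an independent copy, then controls the prediction error. The same proof lowers the leading constant from $2$ to $1+\delta$, removes a factor of $\log N$, and requires only that the noise have finite variance to give an explicit bound. It also covers CART and a minimum node size.
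\end{abstract}

\section{Introduction}

Regression trees predict a response by cutting the covariate space into rectangles and averaging the responses within each one. CART \citep{breiman1984} chooses each cut to reduce the training error as much as possible. \citet{zhang2026} proposed CovRT, which instead maximizes the squared covariance between the response and the indicator of the cut. Their main result, Theorem~4 of that paper, concerns the depth-$K$ fit $\hat g_K$ from $N$ observations on $p$ covariates. For a bounded regression function $g^*$ and sub-Gaussian noise, it states that
\begin{equation}
\E\|\hat g_K-g^*\|^2\le 2\inf_{g\in\mathcal G^1}\left\{\|g-g^*\|^2+\frac{\|g\|_{\TV}^2}{K+3}+C_1\frac{2^K\log^2(N)\log(Np)}{N}\right\},
\label{eq:ZM}
\end{equation}
where $\mathcal G^1$ is the class of additive functions.

Results of this kind are fairly recent. \citet{scornet2015} proved consistency of CART for additive models of fixed dimension, and \citet{klusowski2024} obtained \eqref{eq:ZM} for CART. Their argument, extended to oblique trees by \citet{cattaneo2024} and adapted to CovRT by \citet{zhang2026}, has two stages. The first bounds the training error by averaging the splitting criterion against a specially built probability measure on splits, and then solving a quadratic recursion. The second passes to the prediction error through three results in \citet{gyorfi2002}: a uniform relative deviation inequality (Theorem~11.4), an entropy bound for Vapnik--Chervonenkis classes (Theorem~9.4), and a covering bound for partitioning estimates (Lemma~13.1). These tools need bounded responses, so a further argument handles the event that some response is large. For globally optimal trees, \citet{xu2026} use localized Rademacher complexities instead. They obtain leading constants close to one, a remainder with fewer logarithms, and guarantees under heavy tails.

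We keep the two stages and simplify each. In the first, we use a bound that is linear in the excess risk of a node, so that it can be summed over all nodes whatever its sign. The larger saving is in the second. We write the quantity to be bounded as the exact expectation of a sum over pairs of observations, chosen so that each term has exponential moment at most one when its pair is put in random order. This is done with the observations held fixed, so their own maximum serves as the bound on the responses and nothing has to be truncated.

The devices involved have a history. The expansion of an additive function in step functions and the counting of trees appear in \citet{klusowski2024}. The linear recursion is the one used for the algorithm of \citet{frank1956} and for relaxed greedy approximation \citep{jones1992,klusowski2016}, and \citet{cattaneo2024} pointed out the link between trees and greedy approximation. Swapping with a second sample goes back to \citet{vapnik1971}. Keeping a negative quadratic term after the swap is an idea found in \citet{lee1996}, in \citet{huang2008}, and in work on offset Rademacher complexity \citep{liang2015,duan2023}. Our contribution is an arrangement of these ideas that proves \eqref{eq:ZM} from first principles in about two pages.

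\section{Framework and Notation}

The training data $\mathcal D$ consist of $N$ independent copies $z_i=(\bx_i,y_i)$ of $z=(\bx,y)$, where $\bx$ lies in a product of $p$ intervals and $y$ is real. Put $g^*(\bx)=\E(y\mid\bx)$ and $\varepsilon=y-g^*(\bx)$. We assume throughout that $\|g^*\|_\infty<\infty$ and $\E(\varepsilon^2)<\infty$. For a function $f$, write
\[
\|f\|^2=\E_{\bx}\{f(\bx)^2\},\qquad \Rh(f)=\frac1N\sum_{i=1}^N\{y_i-f(\bx_i)\}^2 .
\]
The class $\mathcal G^1$ consists of the sums $g(\bx)=\sum_{j=1}^p g_j(x_j)$ of measurable univariate functions. The quantity $\|g\|_{\TV}$ is the infimum of $\sum_j\TV(g_j)$ over such representations, where $\TV$ denotes total variation. Only functions with $\|g\|_{\TV}<\infty$ matter below, and these are bounded.

The noise enters our bounds only through the second moment of
\[
U=\|g^*\|_\infty+\max_{1\le i\le 2N}|\varepsilon_i|,
\]
where $\varepsilon_1,\dots,\varepsilon_{2N}$ are independent copies of $\varepsilon$.

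\section{Regression Tree Construction}

For a node $\nd$ containing $N_\nd$ training points, let $\bar y_\nd$, $\Var_\nd$, $\Cov_\nd$ and $\Rh_\nd$ be the mean response, variance, covariance and squared-error risk under the uniform distribution on those points. A candidate split $(j,s)$ places $s$ midway between two consecutive distinct values of $x_j$ in $\nd$. It produces daughters $\nd_L=\nd\cap\{x_j\le s\}$ and $\nd_R=\nd\cap\{x_j>s\}$, which receive fractions $\widehat P_L$ and $\widehat P_R$ of the points. CovRT selects a candidate maximizing
\[
\CS(j,s,\nd)=\Cov_\nd^2\{y,I(x_j\le s)\}=\widehat P_L^2\widehat P_R^2(\bar y_{\nd_L}-\bar y_{\nd_R})^2,
\]
with ties broken by any measurable rule. Let $\CS(\nd)$ be the maximum, or zero if there is no candidate.

Starting from the root, a node is split unless it has depth $K$, has no candidate split, or contains at most $n_{\min}$ points, where $n_{\min}\ge1$. The fit $\hat g_K$ equals $\bar y_\nd$ on each leaf $\nd$.

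We need only one property of the splitting rule. Since $\widehat P_L\widehat P_R\le1/4$, the selected split satisfies
\begin{equation}
\Var_\nd(y)-\widehat P_L\Var_{\nd_L}(y)-\widehat P_R\Var_{\nd_R}(y)
=\widehat P_L\widehat P_R(\bar y_{\nd_L}-\bar y_{\nd_R})^2\ge4\,\CS(\nd).
\label{eq:gain}
\end{equation}
CART maximizes the left side, so it too satisfies \eqref{eq:gain} and all the bounds below.

\section{Statistical Properties of CovRT}

\subsection{Oracle Inequality and Consistency}

We begin with a single node, then bound the training error of the whole tree, and finally pass to the prediction error. The proofs are in the Appendix.

\begin{lemma}[Linear bound within a node]\label{lem:node}
For every node $\nd$, every $\eta\ge0$ and every $g\in\mathcal G^1$ with $\|g\|_{\TV}<\infty$,
\[
4\,\CS(\nd)\ge\eta\{\Var_\nd(y)-\Rh_\nd(g)\}-\eta^2\|g\|_{\TV}^2/4 .
\]
\end{lemma}

Summing over the nodes at each level gives the next result. The case $n_{\min}=1$ is the bound in Theorem~3 of \citet{zhang2026}.

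\begin{theorem}[Empirical risk bound]\label{thm:train}
For every $K\ge1$,
\[
\Rh(\hat g_K)\le\inf_{g\in\mathcal G^1}\left\{\Rh(g)+\frac{\|g\|_{\TV}^2}{K+3}\right\}+\frac{2^K(n_{\min}-1)}{N}\max_{i\le N}y_i^2 .
\]
\end{theorem}

The second stage makes no use of the splitting criterion.

\begin{lemma}[From training error to prediction error]\label{lem:swap}
For every $K\ge1$ and $0<\delta\le1$,
\[
\E\|\hat g_K-g^*\|^2\le(1+\delta)\,\E\{\Rh(\hat g_K)-\Rh(g^*)\}+\frac{200\,\E(U^2)}{\delta}\cdot\frac{2^K\log(3Np)}{N}.
\]
\end{lemma}

The noise condition of \citet{zhang2026} is
\begin{equation}
\mathbb P(|\varepsilon|\ge u)\le2\exp\{-u^2/(2\sigma^2)\}\quad\text{for all }u\ge0.
\label{eq:subG}
\end{equation}
It restricts only the marginal law of $\varepsilon$, and we use it only to evaluate $\E(U^2)$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
For every $K\ge1$ and $0<\delta\le1$,
\begin{equation}
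\begin{aligned}
\E\|\hat g_K-g^*\|^2\le{}&(1+\delta)\inf_{g\in\mathcal G^1}\left\{\|g-g^*\|^2+\frac{\|g\|_{\TV}^2}{K+3}\right\}\\
&+\frac{2^K\,\E(U^2)}{N}\left\{\frac{200\log(3Np)}{\delta}+2n_{\min}\right\}.
\end{aligned}
\label{eq:oracle}
\end{equation}
Under \eqref{eq:subG}, we have $\E(U^2)\le2\|g^*\|_\infty^2+4\sigma^2\log(4eN)$. In particular, for any fixed $n_{\min}$, inequality \eqref{eq:ZM} holds for all $N\ge2$ with $C_1$ depending only on $\|g^*\|_\infty$ and $\sigma^2$, and it does so even with $\log(N)$ in place of $\log^2(N)$.
\end{theorem}

\begin{corollary}[Consistency]\label{cor}
Fix $n_{\min}$ and let $K_N\to\infty$. Let $g_N^*$ be uniformly bounded additive regression functions of $p_N$ covariates with $\|g_N^*\|_{\TV}=o(\sqrt{K_N})$. Then $\E\|\hat g_{K_N}-g_N^*\|^2\to0$ under either of the following conditions:
\begin{enumerate}
\item[(i)] \eqref{eq:subG} holds with a fixed $\sigma^2$, and $2^{K_N}\log(N)\log(Np_N)=o(N)$;
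\item[(ii)] $\E|\varepsilon|^m$ stays bounded for some $m>2$, and $2^{K_N}\log(Np_N)=o(N^{1-2/m})$.
\end{enumerate}
\end{corollary}

\subsection{Dependence of the Constant}

Three details of the original statement need comment. First, $N\ge2$ is implicit in \eqref{eq:ZM}, whose remainder vanishes at $N=1$. Second, the algorithm of \citet{zhang2026} has a minimum node size, although their proof splits every node. The constant cannot be uniform in $n_{\min}$, because the fit is constant when $n_{\min}\ge N$, and \eqref{eq:oracle} makes the dependence explicit. Third, their statement lets $C_1$ depend on $\|g\|_\infty$, whereas their proof gives dependence on $\|g^*\|_\infty$. The following example shows that the version in their proof is the correct one.

\begin{example}[A rare large value]
Take $N=6$, $K=1$ and $n_{\min}\le5$. Let $\bx$ be uniform on $\{0,1\}^p$ and $y=g^*(\bx)=M\,I(\bx=\mathbf 0)$. With probability $6\cdot2^{-p}\{1-(31/32)^p\}$, one training point is $\mathbf 0$ and some coordinate equals $1$ at all five others. On this event, a split sending $n$ points to the left has covariance $(M/6)(1-n/6)$. CovRT therefore isolates the point $\mathbf 0$ and predicts $M$ on half of the cube. Hence $\E\|\hat g_1-g^*\|^2\ge\{3-o(1)\}M^22^{-p}$ as $p\to\infty$. If $C_1$ depended only on $\|g\|_\infty$ and $\sigma^2$, then \eqref{eq:ZM} with $g=0$ would bound this by $2M^22^{-p}$ plus a term free of $M$. That fails for a fixed large $p$ as $M\to\infty$.
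\end{example}

\section{Discussion}

We have derived the oracle inequality for CovRT from three facts about the tree. Each split gains at least four times the best squared covariance, the leaf values lie within the range of the responses, and there are fewer than $2^{K+1}$ nodes. Any other splitting rule satisfying \eqref{eq:gain} therefore inherits Theorem~\ref{thm:oracle}. We have not optimized the numerical constants, and we have not treated cost-complexity pruning. Since the bound is the same for CovRT and CART, it does not explain the empirical advantage of CovRT reported by \citet{zhang2026}.

\begin{thebibliography}{99}
\small

\bibitem[Breiman et~al.(1984)]{breiman1984}
Breiman, L., Friedman, J.~H., Olshen, R.~A., and Stone, C.~J. (1984). \emph{Classification and Regression Trees}. Wadsworth.

\bibitem[Cattaneo et~al.(2024)]{cattaneo2024}
Cattaneo, M.~D., Chandak, R., and Klusowski, J.~M. (2024). Convergence rates of oblique regression trees for flexible function libraries. \emph{Annals of Statistics}, 52:466--490.

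\bibitem[Duan et~al.(2023)]{duan2023}
Duan, C., Jiao, Y., Kang, L., Lu, X., and Yang, J.~Z. (2023). Fast excess risk rates via offset Rademacher complexity. In \emph{International Conference on Machine Learning}, PMLR 202:8697--8716.

\bibitem[Frank and Wolfe(1956)]{frank1956}
Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Huang et~al.(2008)]{huang2008}
Huang, C., Cheang, G.~H.~L., and Barron, A.~R. (2008). Risk of penalized least squares, greedy selection and $\ell_1$-penalization for flexible function libraries. Manuscript, Yale University.

\bibitem[Jones(1992)]{jones1992}
Jones, L.~K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Annals of Statistics}, 20:608--613.

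\bibitem[Klusowski and Barron(2016)]{klusowski2016}
Klusowski, J.~M. and Barron, A.~R. (2016). Risk bounds for high-dimensional ridge function combinations including neural networks. arXiv:1607.01434.

\bibitem[Klusowski and Tian(2024)]{klusowski2024}
Klusowski, J.~M. and Tian, P.~M. (2024). Large scale prediction with decision trees. \emph{Journal of the American Statistical Association}, 119:525--537.

\bibitem[Lee et~al.(1996)]{lee1996}
Lee, W.~S., Bartlett, P.~L., and Williamson, R.~C. (1996). Efficient agnostic learning of neural networks with bounded fan-in. \emph{IEEE Transactions on Information Theory}, 42:2118--2132.

\bibitem[Liang et~al.(2015)]{liang2015}
Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}, PMLR 40.

\bibitem[Scornet et~al.(2015)]{scornet2015}
Scornet, E., Biau, G., and Vert, J.-P. (2015). Consistency of random forests. \emph{Annals of Statistics}, 43:1716--1741.

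\bibitem[Vapnik and Chervonenkis(1971)]{vapnik1971}
Vapnik, V.~N. and Chervonenkis, A.~Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16:264--280.

\bibitem[Xu et~al.(2026)]{xu2026}
Xu, Z., Ghosh, S., and Tan, Y.~S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

\bibitem[Zhang and Ma(2026)]{zhang2026}
Zhang, L. and Ma, W. (2026). Covariance-driven regression trees: Reducing overfitting in CART. arXiv:2601.07281.

\end{thebibliography}

\bigskip
\noindent{\huge\bfseries Appendix}

\appendix

\section{An auxiliary inequality}

Fix $0<\delta\le1$. For a function $f$ and a point $z=(\bx,y)$, put $h=f(\bx)-g^*(\bx)$, $\varepsilon=y-g^*(\bx)$ and
\[
\ell=\{y-f(\bx)\}^2-\{y-g^*(\bx)\}^2=h^2-2\varepsilon h .
\]
Let $h',\varepsilon',\ell'$ be the same quantities at a second point $z'$, and define
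\[
d_f(z,z')=(1+\delta)(\ell'-\ell)-\delta h'^2 .
\]

\begin{proposition}[Two-point inequality]\label{prop}
Let $u>0$, and suppose that $|f|$, $|g^*|$ and $|\varepsilon|$ are at most $u$ at both $z$ and $z'$. Then, for $\lambda=\delta/(98u^2)$,
\[
\tfrac12e^{\lambda d_f(z,z')}+\tfrac12e^{\lambda d_f(z',z)}\le1 .
\]
\end{proposition}

\begin{proof}
The two values of $d_f$ are $-\delta(h^2+h'^2)/2\pm w$, where
\[
w=h'\{(1+\delta/2)h'-2(1+\delta)\varepsilon'\}-h\{(1+\delta/2)h-2(1+\delta)\varepsilon\}.
\]
Since $|h|,|h'|\le2u$, each expression in braces has absolute value at most $7u$. Thus $w^2\le98u^2(h^2+h'^2)$, that is, $\lambda w^2\le\delta(h^2+h'^2)$. As $\cosh a\le e^{a^2/2}$, the average in question is
\[
e^{-\lambda\delta(h^2+h'^2)/2}\cosh(\lambda w)\le e^{-\lambda^2w^2/2}\cosh(\lambda w)\le1. \qedhere
\]
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Lemma \ref{lem:node}}

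\begin{proof}
Write $c=\CS(\nd)^{1/2}$ and $V=\|g\|_{\TV}$. Let $v_1<\dots<v_q$ be the values of $x_j$ in $\nd$, and let $s_l=(v_l+v_{l+1})/2$. At each training point in $\nd$,
\[
g_j(x_j)=g_j(v_q)+\sum_{l<q}\{g_j(v_l)-g_j(v_{l+1})\}\,I(x_j\le s_l).
\]
Taking the covariance with $y$ gives $\Cov_\nd(y,g_j)\le c\,\TV(g_j)$. Summing over $j$ and taking the infimum over representations of $g$ gives $\Cov_\nd(y,g)\le cV$. Hence
\[
\Var_\nd(y)-\Rh_\nd(g)\le\Var_\nd(y)-\Var_\nd(y-g)=2\Cov_\nd(y,g)-\Var_\nd(g)\le2cV .
\]
Multiply by $\eta$ and use $2\eta cV\le4c^2+\eta^2V^2/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:train}}

\begin{proof}
First let $n_{\min}=1$. Fix $g\in\mathcal G^1$ with $V=\|g\|_{\TV}<\infty$, and let $\mathcal E_k=\Rh(\hat g_k)-\Rh(g)$, where $\hat g_k$ is the fit after $k$ levels. At the next level, the risk within each current leaf $\nd$ falls by at least $4\,\CS(\nd)$. This is \eqref{eq:gain} if $\nd$ is split, and otherwise $\CS(\nd)=0$. Averaging Lemma~\ref{lem:node} over these leaves with weights $N_\nd/N$ gives
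\[
\mathcal E_{k+1}\le(1-\eta)\mathcal E_k+\eta^2V^2/4 .
\]
The choice $\eta=1$ gives $\mathcal E_1\le V^2/4$. If $\mathcal E_k\le V^2/(k+3)$, the choice $\eta=2/(k+3)$ gives
\[
\mathcal E_{k+1}\le\frac{(k+2)V^2}{(k+3)^2}\le\frac{V^2}{k+4}.
\]
So $\mathcal E_K\le V^2/(K+3)$ by induction.

If $n_{\min}\ge2$, at most $2^{K-1}$ nodes are stopped before depth $K$ because of their size, and each has residual sum of squares at most $n_{\min}\max_iy_i^2$. Continuing to split them yields a tree of the kind just treated. This lowers $\Rh$ by at most $2^{K-1}n_{\min}\max_iy_i^2/N$, and $n_{\min}\le2(n_{\min}-1)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:swap}}

\begin{proof}
Let $z_1',\dots,z_N'$ be an independent copy of $\mathcal D$, and form $U$ from the errors of all $2N$ observations. At these observations, $|y|$, $|\varepsilon|$, $|g^*|$ and $|\hat g_K|$ are all at most $U$. Put
\[
S(f)=\sum_{i=1}^Nd_f(z_i,z_i').
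\]
For $f=\hat g_K$, both $\ell'$ and $h'^2$ have conditional mean $\|\hat g_K-g^*\|^2$ given $\mathcal D$, because $\E(\varepsilon'\mid\bx')=0$. All terms are integrable since $\E(U^2)<\infty$, and so
\begin{equation}
\frac1N\,\E S(\hat g_K)=\E\|\hat g_K-g^*\|^2-(1+\delta)\,\E\{\Rh(\hat g_K)-\Rh(g^*)\}.
\label{eq:identity}
\end{equation}

Before fitting the tree and computing $S$, swap $z_i$ with $z_i'$ with probability $1/2$, independently for each $i$. This preserves the joint law of the observations, and hence $\E S(\hat g_K)$. Now hold the $2N$ observations fixed and let $\E_0$ average over the swaps alone. Then $U$ is a constant. We may assume $U>0$, since otherwise $S(\hat g_K)=0$.

Let $\mathcal F$ be the set of complete depth-$K$ trees in which every split $(j,s)$ has $s$ among the $2N$ observed values of $x_j$, and every leaf value is a multiple of $U/N$ in $[-U,U]$. This set does not depend on the swaps. Each node has at most $\max(2Np,2N+1)\le3Np$ possible labels, so
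\[
\log|\mathcal F|\le(2^{K+1}-1)\log(3Np).
\]
Whatever the swaps, some $f\in\mathcal F$ is within $U/(2N)$ of $\hat g_K$ at all $2N$ observations. To find it, lower each threshold to the largest observed value of that covariate not exceeding it, round the leaf values, and extend any early leaf by arbitrary splits that keep its value. Replacing $\hat g_K$ by $f$ changes each of $\ell$, $\ell'$ and $h'^2$ by at most $4U\cdot U/(2N)$, and so changes $S$ by at most $10U^2$.

Take $\lambda=\delta/(98U^2)$. By Proposition~\ref{prop} and the independence of the swaps, $\E_0e^{\lambda S(f)}\le1$ for each $f\in\mathcal F$. Bounding a maximum by a sum and applying Jensen's inequality, we obtain
\[
\E_0S(\hat g_K)\le10U^2+\frac1\lambda\,\E_0\log\sum_{f\in\mathcal F}e^{\lambda S(f)}
\le10U^2+\frac{\log|\mathcal F|}{\lambda}
\le\frac{200\,U^2}{\delta}\,2^K\log(3Np).
\]
Average over the observations and substitute into \eqref{eq:identity}.
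\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle} and Corollary \ref{cor}}

\begin{proof}
For a fixed bounded $g$, we have $\E\{\Rh(g)-\Rh(g^*)\}=\|g-g^*\|^2$. Also $\max_iy_i^2\le U^2$. Inserting Theorem~\ref{thm:train} into Lemma~\ref{lem:swap} therefore gives \eqref{eq:oracle}. Under \eqref{eq:subG}, the union bound gives
\[
\E\max_{i\le2N}\varepsilon_i^2\le\int_0^\infty\min\{1,4Ne^{-v/(2\sigma^2)}\}\,dv=2\sigma^2\log(4eN),
\]
and the bound on $\E(U^2)$ follows from $(a+b)^2\le2a^2+2b^2$. For $\delta=1$, $N\ge2$ and fixed $n_{\min}$, the last term of \eqref{eq:oracle} is thus at most a constant times
\[
(\|g^*\|_\infty^2+\sigma^2\log N)\,\frac{2^K\log(Np)}{N}.
\]
Since $\log N\ge\log2$, this proves \eqref{eq:ZM} with either power of $\log N$.

For the corollary, take $g=g_N^*$ and $\delta=1$ in \eqref{eq:oracle}. Case (i) follows from the last display. In case (ii), use $\E\max_{i\le2N}\varepsilon_i^2\le(2N\,\E|\varepsilon|^m)^{2/m}$.
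\end{proof}

\end{document}
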